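# Ensemble Transform Particle Filtering: The Monte Carlo Rate Holds Only up to Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble transform particle filter replaces random resampling by nonnegative averages of the particles, and its entropic version underlies differentiable particle filtering. Both are known to be consistent, but their rate of convergence has remained open. We determine it. With $N$ particles in dimension $d$, every nonnegative transform that reproduces the importance weights removes at least order $N^{-2/d}$ of the ensemble variance. Conversely, in regular models and over any fixed horizon, the transport filter with regularization $\varepsilon$ estimates smooth expectations and the likelihood with error of order $N^{-1/2}+N^{-2/d}+\varepsilon$, and this order is sharp. The Monte Carlo rate is therefore attainable exactly when $d\le4$. A centered central limit theorem holds exactly when $d\le3$ and $\varepsilon\sqrt N\to0$. Covariance inflation does not restore the Monte Carlo rate, whereas sampling from the same transport plan restores it in every dimension.

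## 1. Introduction

Many systems must be tracked from noisy and incomplete measurements. Weather centers update an ensemble of atmospheric states as observations arrive. Robots estimate their position from sensor readings. Statisticians fit latent dynamic models by estimating the likelihood of an observed series. In all of these settings, a particle filter represents the hidden state by $N$ simulated particles and weights them by their agreement with the data.

Before the next step, the weighted particles must be converted into equally weighted ones. The classical method draws them at random and has error of order $N^{-1/2}$ in every fixed dimension (Chopin 2004, Del Moral 2004). The *ensemble transform particle filter* (ETPF) of Reich (2013) instead solves an optimal transport problem and forms each new particle as an average of old ones. This conversion adds no noise. With entropic regularization it is also differentiable, which permits gradient-based learning of the model (Corenflos et al. 2021).

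These benefits lead to the question we study: *How fast does a particle filter converge when it averages instead of sampling?*

The first part of the answer is a lower bound. Averaging preserves the ensemble mean and reduces its variance by a quantity that we call the dispersion. We show that the dispersion is at least of order $N^{-2/d}$, however the averages are chosen. For $d\ge5$, this bias dominates the Monte Carlo error. It arises even when the importance weights are well behaved.

The second part is a matching upper bound. We show that the transport plan with regularization $\varepsilon$ has dispersion of exact order $\varepsilon+N^{-2/d}$ for $d\ge3$, at every step of the filter. This yields the sharp rate $N^{-1/2}+N^{-2/d}+\varepsilon$, without logarithmic factors, and a central limit theorem in dimensions one to three.

The third part concerns remedies. Inflating the ensemble can correct its covariance but leaves other expectations biased at the same order. Sampling from the transport plan removes the bias, at the price of differentiability.

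### 1.1. Related Literature

Our lower bound adapts an idea of Hong et al. (2026), who show that nonnegative, covariate-based weights cannot exploit high-order smoothness in contextual optimization. They test the weights on linear functions and one quadratic, identify the resulting bias with a spatial dispersion, and bound that dispersion by counting near neighbors. In their setting, the need to average out noise forces the weights to spread. In ours, the weights may depend on all available information, and they must spread because the expected offspring numbers are not integers.

Reich (2013) proves consistency of the transform step, and Myers et al. (2021) prove consistency of a sequential version for inverse problems. Corenflos et al. (2021) prove consistency of the entropic filter on a compact state space, assuming Lipschitz transport maps. Their one-step bound is expressed through Wasserstein distances between the ensembles and their limits, and so cannot decay faster than $N^{-1/d}$. Acevedo et al. (2017) observe that the ETPF underestimates the covariance and correct it using signed coefficients. More recently, Jorgensen et al. (2026) study propagation of chaos for transport ensemble filters, Zhao and Jasra (2026) study entropic transport filters and their multilevel variants, and Li et al. (2026) optimize the locations of the resampled particles. We know of no earlier sharp rate for the ETPF, nor of a lower bound covering all nonnegative transforms.

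The upper bound draws on several established techniques. Second-order accuracy of conditional means is familiar from quantization (Pagès 1998). We compare transport plans through a Bregman cost, as Manole et al. (2024) do, and use a dyadic decomposition in the spirit of Fournier and Guillin (2015). Our treatment of regularization uses block approximation (Genevay et al. 2019) and the comparison of cost with entropy developed by Malamut and Sylvestre (2025) for continuous marginals. Here these tools must be made to work for discrete, weighted ensembles that depend on all earlier transforms.

Section 2 formulates the problem. Section 3 gives the lower bound and Section 4 the matching upper bound. Section 5 examines remedies, and Section 6 concludes. All proofs are in the appendix.

## 2. Problem Formulation

The hidden state is a Markov chain on a closed convex set $E\subseteq\mathbb R^d$ with nonempty interior. It has initial law $\eta_0$ and transition kernels $M_t$. The observations are fixed, and $g_t(x)$ is the likelihood of the observation at time $t$. Write $\mu(f)=\int f\,d\mu$. The filter $\pi_t$, the forecast $\eta_{t+1}$, and the marginal likelihood $Z_t$ are
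$$
\pi_t=\bar g_t\,\eta_t,\qquad \bar g_t=\frac{g_t}{\eta_t(g_t)},\qquad \eta_{t+1}=\pi_tM_{t+1},\qquad Z_t=\prod_{s\le t}\eta_s(g_s).
$$

**Assumption 1.** The laws $\eta_0$ and $M_t(x,\cdot)$ have densities bounded by a constant $K$. For every $k$, $\eta_0(|x|^k)<\infty$ and $\int|y|^kM_t(x,dy)\le C_k(1+|x|^k)$. Each $g_t$ is continuous, takes values in $(0,1]$, and is not $\eta_t$-almost surely constant.

This allows any dynamics with a drift of linear growth and additive nondegenerate Gaussian noise. The bound $g_t\le1$ is a normalization.

The algorithm starts from $N\ge2$ independent draws from $\eta_0$. At time $t$ it holds particles $x_1,\dots,x_N$ with weights $w_i=g_t(x_i)/\sum_kg_t(x_k)$. A matrix $P=(p_{ij})$ is *admissible* if
$$
p_{ij}\ge0,\qquad \sum_jp_{ij}=w_i,\qquad \sum_ip_{ij}=\frac1N. \tag{1}
$$
A *transform filter* selects an admissible matrix by any rule and forms the averages $z_j=N\sum_ip_{ij}x_i$. It then draws the next particles independently from $M_{t+1}(z_j,\cdot)$, $j=1,\dots,N$. The rule may use the entire past, extra randomness, and knowledge of the model. The forecast, weighted, and transformed ensembles are
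$$
\eta_t^N=\frac1N\sum_i\delta_{x_i},\qquad \nu_t^N=\sum_iw_i\delta_{x_i},\qquad \pi_t^N=\frac1N\sum_j\delta_{z_j}.
$$
The likelihood estimate is $Z_t^N=\prod_{s\le t}\eta_s^N(g_s)$.

The *transport filter* with regularization $\varepsilon_N\ge0$ selects an admissible minimizer of
$$
\sum_{i,j}p_{ij}|x_i-x_j|^2+\varepsilon_N\sum_{i,j}p_{ij}\log\frac{Np_{ij}}{w_i}. \tag{2}
$$
The case $\varepsilon_N=0$ is the ETPF, and the case $\varepsilon_N>0$ is the filter of Corenflos et al. (2021).

Throughout, $q(x)=|x|^2$. Limits are taken as $N\to\infty$ with $d$ and $t$ fixed, and constants may depend on $d$, $t$, and the model. We write $A_N\asymp_Pb_N$ if both $A_N/b_N$ and $b_N/A_N$ are $O_P(1)$.

## 3. General Ensemble Transforms

### 3.1. Nonnegative Averages: Exact Means at the Cost of Spread

Define the *dispersion* of the transform at time $t$ by
$$
V_t=\sum_{i,j}p_{ij}|x_i-z_j|^2 .
$$
Let $\rho_i=\min_{k\ne i}|x_i-x_k|$. Let $\tau(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of $u$.

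**Lemma 1.** *Every admissible matrix has the following properties.*

*(a) We have $\pi_t^N(q)=\nu_t^N(q)-V_t$. For every twice continuously differentiable $\varphi$,*
$$
|\pi_t^N(\varphi)-\nu_t^N(\varphi)|\le\tfrac12\|\nabla^2\varphi\|_\infty V_t .
$$

*(b) The dispersion satisfies*
$$
V_t\ \ge\ \frac1{2N}\sum_{i=1}^N\tau(Nw_i)\,\rho_i^2 . \tag{3}
$$

The right-hand side of (3) does not involve $P$. If $Nw_i$ is not an integer, part of particle $i$ must be averaged with other particles, all of which are at distance at least $\rho_i$ from it.

### 3.2. The Averaging–Efficiency Dilemma

Nearest-neighbor distances are of order $N^{-1/d}$, which turns (3) into a limit on every transform filter.

**Theorem 1 (Lower Bound for All Transforms).** *Suppose Assumption 1 holds, and fix $t$. There is $c>0$ such that every transform filter for which $\eta_t^N\to\eta_t$ weakly in probability satisfies*
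$$
\mathbb P\big(V_t\ge cN^{-2/d}\big)\to1 .
$$
*The hypothesis always holds at $t=0$. In particular, if $d\ge5$, every transform filter satisfies*
$$
\sqrt N\,\big(\pi_0^N(q)-\pi_0(q)\big)\to-\infty\quad\text{in probability.}
$$

At a later time, either the forecast is inconsistent, or one of the estimates $\nu_t^N(q)$ and $\pi_t^N(q)$ has error at least $cN^{-2/d}/2$ with probability tending to one.

The next result shows that the bias can persist at all times, and that it is distinct from the familiar collapse of importance weights. Write the state as $(x^1,x')\in\mathbb R\times\mathbb R^{d-1}$, with $d\ge2$ and $\eta_0=\mathcal N(0,I)$. At each step, $x^1$ is redrawn from $\mathcal N(0,1)$, and $x'$ moves independently to $\mathcal N(\alpha x',(1-\alpha^2)I)$, where $0\le\alpha<1$. The likelihood $g_t(x)=g(x^1)$ is as in Assumption 1. Under the true filter, each coordinate of $x'$ has second moment one.

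**Proposition 1.** *In this model there is $c_g>0$, depending only on $g$, such that for every transform filter and all $N$, $d$, and $t$,*
$$
\frac{\mathbb E\,\pi_t^N(|x'|^2)}{d-1}\ \le\ 1-c_g\,(2N)^{-2/(d-1)} .
$$

A relative bias below a fixed $\beta<c_g$ therefore requires $N\ge\frac12(c_g/\beta)^{(d-1)/2}$. The law of the importance weights in this model does not depend on $d$ at all.

## 4. Optimal Transport Transforms

### 4.1. Regular Models

The upper bound requires smooth transitions and regular transport maps. Let $\mathrm{KL}$ denote relative entropy.

**Assumption 2.** For all $x,x'\in E$, $\mathrm{KL}(M_t(x,\cdot)\,\|\,M_t(x',\cdot))\le K|x-x'|^2$. For every bounded measurable $f$, the function $M_tf$ has bounded continuous first and second derivatives.

**Assumption 3.** For each $t$, the following conditions hold.

(i) Each of $\eta_t$ and $\pi_t$ has a density on $E$ of the form $e^{-U+B}$, with $U$ strongly convex and $B$ bounded.

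(ii) There is a differentiable function $\chi_t$ on $E$ whose gradient is a bijection of $E$ that pushes $\pi_t$ to $\eta_t$. For some $L$ and all $y,y'\in E$,
$$
\frac{|y-y'|^2}{2L}\le\chi_t(y)-\chi_t(y')-\nabla\chi_t(y')\cdot(y-y')\le\frac{L|y-y'|^2}{2}.
$$

Condition (ii) makes the optimal transport map between forecast and filter bi-Lipschitz. It is a two-sided version of the condition used by Corenflos et al. (2021). Assumptions 1–3 hold in the following two classes, provided the likelihoods are nonconstant and normalized.

*Linear dynamics.* Let $E=\mathbb R^d$, and let the initial law and transitions be linear Gaussian with nondegenerate covariances. Let $-\log g_t$ be convex with bounded Hessian. By induction, $-\log\eta_t$ and $-\log\pi_t$ have Hessians between two positive multiples of the identity. The contraction theorem of Caffarelli (2000) states that the optimal map from $e^{-U}$ to $e^{-U'}$ is $\sqrt{\Lambda/\lambda}$-Lipschitz when $\nabla^2U\preceq\Lambda I$ and $\nabla^2U'\succeq\lambda I$. Applying it in both directions gives (ii).

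*Nonlinear dynamics on a compact domain.* Let $E$ be a smooth, uniformly convex body. Let the initial density, the likelihoods, and the transition densities be positive and $C^2$ up to the boundary. Assumption 2 and condition (i) follow from compactness. For such domains and densities, the optimal potentials in both directions are $C^2$ up to the boundary (Villani 2009, Theorem 12.50). Their gradients are inverse to each other, which gives (ii).

### 4.2. The Dispersion of the Transport Plan

Let $W_2$ be the quadratic Wasserstein distance, and set
$$
r_N=N^{-\min\{2/d,\,3/4\}},\qquad a_N=\varepsilon_N+r_N .
$$
The cap at $3/4$ affects only $d\le2$, where all we need is $r_N=o(N^{-1/2})$.

**Theorem 2 (Order of the Dispersion).** *Suppose Assumptions 1–3 hold and $\varepsilon_N\to0$. For every $t$, the transport filter satisfies*
$$
V_t+r_N\asymp_Pa_N,\qquad W_2^2(\eta_t^N,\eta_t)+W_2^2(\pi_t^N,\pi_t)=O_P(a_N).
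$$
*If $d\ge3$, then $V_t\asymp_P\varepsilon_N+N^{-2/d}$.*

Thus, for $d\ge3$, no transform has a dispersion of smaller order than the ETPF.

### 4.3. Error Bound for the Transport Filter

Let $\mathcal C_t$ be the class of $C^2$ functions $\varphi$ for which $\nabla^2\varphi$ and $g_t\varphi$ are bounded. It contains $q$ when $E$ is compact or when the full state is observed with Gaussian noise. For $\varphi\in\mathcal C_t$, define
$$
f_t=\bar g_t\,(\varphi-\pi_t(\varphi)),\qquad f_{s-1}=\bar g_{s-1}\,M_sf_s\quad(1\le s\le t),
$$
$$
\sigma_t^2(\varphi)=\eta_0(f_0^2)+\sum_{s=1}^t\pi_{s-1}\big(M_s(f_s^2)-(M_sf_s)^2\big).
$$

**Theorem 3 (Sharp Rate and Central Limit Theorem).** *Under the conditions of Theorem 2, let $\delta_N=N^{-1/2}+N^{-2/d}+\varepsilon_N$.*

*(a) For every $t$ and $\varphi\in\mathcal C_t$,*
$$
\pi_t^N(\varphi)-\pi_t(\varphi)=O_P(\delta_N),\qquad Z_t^N/Z_t-1=O_P(\delta_N).
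$$

*(b) If $d\le3$ and $\varepsilon_N\sqrt N\to0$, then $\sqrt N(\pi_t^N(\varphi)-\pi_t(\varphi))$ converges in law to $\mathcal N(0,\sigma_t^2(\varphi))$.*

*(c) There is $c>0$ such that*
$$
\liminf_{N\to\infty}\mathbb P\big(\pi_0^N(q)-\pi_0(q)\le-c\,\delta_N\big)\ge\tfrac13 .
$$
*If either condition in (b) fails, $\sqrt N(\pi_0^N(q)-\pi_0(q))$ has no centered normal limit.*

With multinomial resampling, the weighted estimator has asymptotic variance $\sum_s\eta_s(f_s^2)$. The variance in (b) is smaller by $\sum_{s\ge1}\pi_{s-1}((M_sf_s)^2)$, which is the entire contribution of resampling. Gerber et al. (2019) obtain a reduction of this kind for ordered stratified resampling.

**Remark 1.** The bias also reaches the likelihood. Let $E$ be the unit ball, let the first transition density be proportional to $1+|x|^2y^1/2$, and let $g_1(y)=(2+y^1)/3$. Then $M_1g_1=2/3+bq$ for a constant $b>0$, so
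$$
\eta_1^N(g_1)-\eta_1(g_1)=-bV_0+O_P(N^{-1/2}).
$$
For $d\ge5$, it follows that $1-Z_1^N/Z_1\asymp_P\varepsilon_N+N^{-2/d}$.

## 5. Choosing Between Averaging and Sampling

### 5.1. Inflation Does Not Restore the Rate

Theorem 1 exhibits the bias through the second moment, so one might hope to remove it by rescaling the ensemble. However, the loss of spread varies with the local density of particles, and a global rescaling cannot match it everywhere.

Let $\bar z$ be the ensemble mean. For a symmetric positive semidefinite matrix $A$, let $\pi^{N,A}$ be the empirical measure of the points $\bar z+A(z_j-\bar z)$ at time zero.

**Proposition 2.** *Let $d\ge5$, $\varepsilon_N=0$, $\eta_0=\mathcal N(0,2I)$, and $g_0(x)=e^{-|x|^2/4}$, so that $\pi_0=\mathcal N(0,I)$. There are $R,c>0$ such that, with $\varphi(x)=(|x|-R)_+^2$ and for all large $N$,*
$$
\mathbb P\Big(\inf_A\big\{\|\mathrm{Cov}(\pi^{N,A})-I\|+|\pi^{N,A}(\varphi)-\pi_0(\varphi)|\big\}\ge cN^{-2/d}\Big)\ge\frac12 .
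$$

### 5.2. Sampling from the Same Plan Does

Suppose we keep the minimizer of (2) but set $z_j=x_i$ with probability $Np_{ij}$, independently over $j$. A bias of order $V_t$ then becomes a variance of order $V_t/N$.

**Proposition 3.** *Suppose Assumptions 1–3 hold and $\varepsilon_N\to0$. For this sampled filter, the conclusion of Theorem 3(b) holds for every Lipschitz $\varphi\in\mathcal C_t$, in every dimension.*

### 5.3. Practical Rules of Thumb

Table 1 summarizes the comparison. When differentiability is needed, the regularization can be as large as $\max\{N^{-1/2},N^{-2/d}\}$ without changing the rate. Any larger order makes the rate worse.

**Table 1.** Error for smooth expectations when $\varepsilon_N\sqrt N\to0$.

| Dimension | Averaging over the plan | Sampling from the plan |
|---|---|---|
| $d\le3$ | $N^{-1/2}$, centered normal limit | $N^{-1/2}$, same limit |
| $d=4$ | $N^{-1/2}$, bias of the same order | $N^{-1/2}$, centered normal limit |
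| $d\ge5$ | $N^{-2/d}$, bias dominates | $N^{-1/2}$, centered normal limit |

## 6. Conclusion

Nonnegative averaging with exact weights costs at least order $N^{-2/d}$, and optimal transport attains that order for $d\ge3$. The ETPF is therefore asymptotically free of resampling error in dimensions up to three, and slower than ordinary Monte Carlo from dimension five.

Several questions remain. Our upper bound uses Assumption 3, which we have not verified for general nonlinear dynamics on all of $\mathbb R^d$. Its constants are not uniform in time. Localized filters and the signed corrections of Acevedo et al. (2017) fall outside (1), and we have not determined their rates.

# Appendix

We regard an admissible matrix $P$ as the law of a pair of indices $(I,J)$. We write $\langle\cdot\rangle_P$ for expectation over this pair, with the particles held fixed. Then $z_J$ is the conditional mean of $x_I$ given $J$, and $V_t=\langle|x_I-z_J|^2\rangle_P$. "The past" at time $t$ means everything generated before the time-$t$ particles are drawn.

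## EC.1. Proofs in Section 3

### EC.1.1. Proof of Lemma 1

Because $z_J$ is a conditional mean,
$$
\nu_t^N(\varphi)-\pi_t^N(\varphi)=\big\langle\varphi(x_I)-\varphi(z_J)-\nabla\varphi(z_J)\cdot(x_I-z_J)\big\rangle_P . \tag{EC.1}
$$
Part (a) follows from Taylor's formula, which is exact for $q$.

For (b), let $\omega_{ij}=Np_{ij}$, so that each column of $\omega$ is a probability vector. The variance of column $j$ is
$$
\frac12\sum_{i,k}\omega_{ij}\omega_{kj}|x_i-x_k|^2\ \ge\ \frac12\sum_i\omega_{ij}(1-\omega_{ij})\rho_i^2 ,
$$
and $V_t$ is the average of these variances over $j$.

Fix $i$, and let $Y$ be a sum of independent Bernoulli variables with means $\omega_{i1},\dots,\omega_{iN}$. It has mean $Nw_i$ and variance $\sum_j\omega_{ij}(1-\omega_{ij})$. Since $Y$ is an integer, $(Y-m)(Y-m-1)\ge0$ for $m=\lfloor Nw_i\rfloor$. Taking expectations gives $\mathrm{Var}(Y)\ge\tau(Nw_i)$, which proves (3). ∎

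### EC.1.2. Proof of Theorem 1

*Step 1: Many particles have fractional offspring numbers.* The function $\bar g_t$ is positive, has $\eta_t$-mean one, and is not almost surely constant. Hence, for some $\gamma\in(0,1/4)$, the relatively open set $\{2\gamma<\bar g_t<1-2\gamma\}$ has $\eta_t$-measure $4b>0$.

By weak convergence, $\eta_t^N(\bar g_t)\to1$ in probability, and this set contains at least $3bN$ particles with probability tending to one. Since $Nw_i=\bar g_t(x_i)/\eta_t^N(\bar g_t)$, with probability tending to one at least $3bN$ particles satisfy $\gamma\le Nw_i\le1-\gamma$. For these particles, $\tau(Nw_i)\ge\gamma/2$.

*Step 2: Few particles have a close neighbor.* Let $v_d$ be the volume of the unit ball, and set $r=(b/(Kv_dN))^{1/d}$. Let $S$ count the ordered pairs $i\ne k$ with $|x_i-x_k|\le r$.

Given the past, the particles are independent with densities bounded by $K$. Each pair is therefore counted with probability at most $b/N$. Two pairs sharing exactly one index are both counted with probability at most $(b/N)^2$, and disjoint pairs are independent. Thus $S$ has conditional mean at most $bN$ and conditional variance at most $(2b+4b^2)N$. By Chebyshev's inequality, with probability tending to one at most $2bN$ particles have $\rho_i\le r$.

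*Step 3: Conclusion.* With probability tending to one, at least $bN$ particles have both $\tau(Nw_i)\ge\gamma/2$ and $\rho_i>r$. Inequality (3) then gives $V_t\ge b\gamma r^2/4$, which is the claimed bound.

At $t=0$ the particles are i.i.d., so the consistency hypothesis holds and $\nu_0^N(q)-\pi_0(q)=O_P(N^{-1/2})$. The last assertion follows from Lemma 1(a). ∎

### EC.1.3. Proof of Proposition 1

Let $k=d-1$. Put $s_0^2=1$, and $s_t^2=1-\alpha^2$ for $t\ge1$. Given the past, the vectors $x_i'$ are independent with densities at most $(2\pi s_t^2)^{-k/2}$. Let $\rho_i'$ be their nearest-neighbor distances. Since $v_k\le(2\pi e/k)^{k/2}$,
$$
\mathbb P(\rho_i'\le r)\le N\Big(\frac{er^2}{ks_t^2}\Big)^{k/2}=\frac12\qquad\text{for}\qquad r^2=\frac{ks_t^2}{e}(2N)^{-2/k}.
$$
The weights are independent of $(x_i')_{i\le N}$. Let $\tau_N=\mathbb E\,\tau(Nw_1)$ and $D=\tau_N(2N)^{-2/k}/(4e)$. Applying (3) to the points $x_i'$ shows that their dispersion has expectation at least $\tau_Nr^2/4=ks_t^2D$.

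Let $e_t=1-\mathbb E\,\pi_t^N(|x'|^2)/k$. By independence and $\mathbb Ew_i=1/N$, weighting does not change the expected second moment of $x'$. Lemma 1(a) therefore gives
$$
e_0\ge D,\qquad e_t\ge\alpha^2e_{t-1}+(1-\alpha^2)D .
$$
Hence $e_t\ge D$ for all $t$.

Finally, $\tau_N$ depends only on $g$ and $N$. It is positive because $\mathbb P(0<Nw_1<1)>0$. Since $\tau$ is bounded and continuous, $\tau_N\to\eta_0(\tau\circ\bar g_0)>0$. We may take $c_g=\inf_{N\ge2}\tau_N/(4e)$. ∎

## EC.2. Proofs in Section 4

### EC.2.1. Three Auxiliary Lemmas

We use the following form of Talagrand's inequality. Suppose $\lambda$ has density $e^{-U+B}$ on a convex set, where $U$ is $\kappa$-strongly convex and $B$ has oscillation at most $b$. Then, for every probability measure $\mu$,
$$
W_2^2(\mu,\lambda)\le\frac{2e^b}{\kappa}\,\mathrm{KL}(\mu\|\lambda). \tag{EC.2}
$$
This combines the logarithmic Sobolev inequality for strongly log-concave measures, the perturbation lemma of Holley and Stroock (1987), and the theorem of Otto and Villani (2000).

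Let $\mathcal Q_n$ be the partition of $\mathbb R^d$ into dyadic cubes of side $2^{-n}$, and define
$$
H_n(\mu\|\lambda)=\sum_{Q\in\mathcal Q_n}\mu(Q)\log\frac{\mu(Q)}{\lambda(Q)} .
$$

**Lemma EC.1.** *If $\lambda$ has the form in Assumption 3(i), then for every probability measure $\mu$ on $E$ and every $n_*\ge0$,*
$$
W_2(\mu,\lambda)\le C\Big(2^{-n_*}+\sum_{n=0}^{n_*}2^{-n}H_n(\mu\|\lambda)^{1/2}\Big).
$$

*Proof.* We may assume that the right-hand side is finite. Let $\mu_n=\sum_{Q\in\mathcal Q_n}\mu(Q)\lambda(\cdot|Q)$. Then $W_2(\mu,\mu_{n_*})\le\sqrt d\,2^{-n_*}$, and (EC.2) gives $W_2^2(\mu_0,\lambda)\le CH_0$.

For $Q\in\mathcal Q_n$ with center $x_Q$, add $4^n|x-x_Q|^2$ to both $U$ and $B$ on the convex set $Q\cap E$. The new $U$ is $2\cdot4^n$-strongly convex, and the oscillation of $B$ increases by at most $d/4$. So $\lambda(\cdot|Q)$ satisfies (EC.2) with constant $C4^{-n}$. Transporting within each cube and using the chain rule for relative entropy,
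$$
W_2^2(\mu_{n+1},\mu_n)\le C4^{-n}\sum_{Q\in\mathcal Q_n}\mu(Q)\,\mathrm{KL}\big(\mu_{n+1}(\cdot|Q)\,\|\,\lambda(\cdot|Q)\big)=C4^{-n}(H_{n+1}-H_n).
$$
Since $H_n\ge0$, the triangle inequality completes the proof. ∎

From now on, $n_*$ is the integer with $2^{n_*}\le N^{1/d}<2^{n_*+1}$.

**Lemma EC.2.** *Let $\eta$ be a probability density on $E$ and let $0<g\le1$. Suppose $\lambda=g\eta/\eta(g)$ has the form in Assumption 3(i). Let $x_1,\dots,x_N$ be independent points of $E$, with empirical measure $\eta^N$ and average law $\bar\eta$. Put $\mu=g\eta^N/\eta^N(g)$ and $m=\bar\eta(1+|x|^{3d+3})$. Then, for all $n\ge0$,*
$$
\mathbb E\big[\eta^N(g)\,H_n(\mu\|\lambda)\big]\le\mathrm{KL}(\bar\eta\|\eta)+Cm\,(2^{nd}/N)^{3/4}. \tag{EC.3}
$$
*Moreover,*
$$
\mathbb E\big[\eta^N(g)^{1/2}\,W_2(\mu,\lambda)\big]\le C\big(\mathrm{KL}(\bar\eta\|\eta)+m\,r_N\big)^{1/2}. \tag{EC.4}
$$

*Proof.* The function $\Phi(a,c)=a\log(a/c)-a+c$ is nonnegative, jointly convex, and homogeneous of degree one. For $Q\in\mathcal Q_n$, let
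$$
a_Q=\eta^N(g1_Q),\qquad b_Q=\mathbb Ea_Q=\bar\eta(g1_Q),\qquad c_Q=\eta(g1_Q).
$$
Direct calculation gives
$$
\sum_Q\Phi(a_Q,c_Q)=\eta^N(g)H_n(\mu\|\lambda)+\Phi\big(\eta^N(g),\eta(g)\big),
$$
$$
\mathbb E\,\Phi(a_Q,c_Q)=\Phi(b_Q,c_Q)+\mathbb E\big[a_Q\log(a_Q/b_Q)\big].
$$
By convexity, homogeneity, and $g\le1$,
$$
\sum_Q\Phi(b_Q,c_Q)\le\int g\,\Phi(\bar\eta,\eta)\,dx\le\mathrm{KL}(\bar\eta\|\eta).
$$

Independence gives $\mathrm{Var}(a_Q)\le b_Q/N$. Apply Jensen's inequality under the probability measure with density $a_Q/b_Q$, and then use $\log(1+u)\le\frac43u^{3/4}$. This yields
$$
\mathbb E\big[a_Q\log(a_Q/b_Q)\big]\le b_Q\log\Big(1+\frac1{Nb_Q}\Big)\le\frac43N^{-3/4}b_Q^{1/4}.
$$
By Hölder's inequality,
$$
\sum_Qb_Q^{1/4}\le\Big(\sum_Qb_Q(1+|x_Q|)^{3d+3}\Big)^{1/4}\Big(\sum_Q(1+|x_Q|)^{-d-1}\Big)^{3/4}\le Cm\,2^{3nd/4}.
$$
This proves (EC.3).

For (EC.4), combine Lemma EC.1, (EC.3), and Jensen's inequality. It remains to bound
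$$
2^{-n_*}+N^{-3/8}\sum_{n\le n_*}2^{n(3d/8-1)} .
$$
This is $O(N^{-1/d})$ if $d\ge3$ and $O(N^{-3/8})$ if $d\le2$. In both cases it is $O(r_N^{1/2})$. ∎

**Lemma EC.3.** *Partition $\mathbb R^d$ into a grid of cubes of side $h$. If $\mathbb E|Y-y|^2\le s^2$ for some point $y$, then the cube containing $Y$ has Shannon entropy at most $\frac d2\log(1+s^2/h^2)+C_d$.*

*Proof.* Let $\sigma^2=s^2+h^2$. The entropy is at most the cross-entropy with respect to the probabilities proportional to $\exp(-|x_Q-y|^2/\sigma^2)$. Their normalizing sum is at most $(C\sigma/h)^d$. For the cube $Q$ containing $Y$, we have $\mathbb E|x_Q-y|^2\le C_d\sigma^2$. These two bounds give the claim. ∎

### EC.2.2. Proof of Theorem 2

Let $\bar\eta_0=\eta_0$ and $\bar\eta_t=\pi_{t-1}^NM_t$. Given the past, the time-$t$ particles are independent with average law $\bar\eta_t$. We prove by induction that
$$
\mathrm{KL}(\bar\eta_t\|\eta_t)=O_P(a_N),\qquad\bar\eta_t(|x|^{3d+3})=O_P(1), \tag{EC.5}
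$$
and derive the theorem along the way. The case $t=0$ is immediate. Assume (EC.5) at time $t$.

*Step 1: The ensembles before the transform.* Pinsker's and Chebyshev's inequalities give $\eta_t^N(g_t)\to\eta_t(g_t)>0$ in probability. Apply Lemma EC.2 conditionally on the past, once with $g=1$ and once with $g=g_t$. The conditional Markov inequality gives
$$
W_2^2(\eta_t^N,\eta_t)+W_2^2(\nu_t^N,\pi_t)=O_P(a_N),\qquad H_{n_*}(\nu_t^N\|\pi_t)=O_P(1). \tag{EC.6}
$$
The moments of order $3d+3$ of $\eta_t^N$, and hence of $\nu_t^N$, are also $O_P(1)$.

*Step 2: An equivalent cost.* Let $T=(\nabla\chi_t)^{-1}$. By Assumption 3(ii), $T$ is $L$-Lipschitz and pushes $\eta_t$ to $\pi_t$. Define
$$
c(x,y)=\chi_t(y)-\chi_t(Tx)-x\cdot(y-Tx).
$$
The same assumption gives
$$
\frac{|y-Tx|^2}{L}\le2c(x,y)\le L|y-Tx|^2 .
$$
The difference $|x-y|^2-2c(x,y)$ is a function of $x$ plus a function of $y$. Since the marginals in (1) are fixed, the selected matrix $P$ minimizes $G+\varepsilon_N\mathcal I$ over admissible matrices. Here $G(P)=2\langle c(x_J,x_I)\rangle_P$, and $\mathcal I(P)$ is the mutual information of $I$ and $J$.

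A conditional mean minimizes squared error, so
$$
V_t\le\langle|x_I-Tx_J|^2\rangle_P\le L\,G(P). \tag{EC.7}
$$

*Step 3: A competitor.* Glue together an optimal coupling of $(\eta_t^N,\eta_t)$, the map $T$, and an optimal coupling of $(\pi_t,\nu_t^N)$. The particles are almost surely distinct, so this defines an admissible pair $(I,J)$. The root mean square of $|x_I-Tx_J|$ is at most
$$
L\,W_2(\eta_t^N,\eta_t)+W_2(\nu_t^N,\pi_t).
$$

Take a grid of side $h=\sqrt{a_N}$. Replace $J$ by an index drawn uniformly from those whose particles lie in the same cube as $x_J$. The resulting law $P'$ is admissible, and $Tx_J$ moves by at most $L\sqrt d\,h$. The new index depends on $I$ only through the cube, so $\mathcal I(P')$ is at most the entropy of that cube. By (EC.6) and Lemma EC.3,
$$
G(P')=O_P(a_N),\qquad\mathcal I(P')\le\frac d2\log\frac1{a_N}+O_P(1). \tag{EC.8}
$$

*Step 4: Small dispersion requires large information.* Return to the selected matrix $P$. Let $h_*=2^{-n_*}$, and let $Q_I\in\mathcal Q_{n_*}$ be the cube containing $x_I$. Since $\pi_t$ has a bounded density, (EC.6) shows that the entropy of $Q_I$ equals
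$$
-\sum_Q\nu_t^N(Q)\log\pi_t(Q)-H_{n_*}(\nu_t^N\|\pi_t)\ \ge\ d\log\frac1{h_*}-O_P(1).
$$
Apply Lemma EC.3 to each column of $P$ and use concavity of the logarithm. The conditional entropy of $Q_I$ given $J$ is then at most $\frac d2\log(1+V_t/h_*^2)+C_d$.

The difference of these two entropies is at most $\mathcal I(P)$. Since $h_*^2\le4r_N$,
$$
\mathcal I(P)\ge\frac d2\log\frac1{V_t+r_N}-O_P(1). \tag{EC.9}
$$

*Step 5: Both bounds on the dispersion.* Optimality gives $G(P)\le G(P')+\varepsilon_N(\mathcal I(P')-\mathcal I(P))$. Put $u=(V_t+r_N)/a_N$ and $\theta=\varepsilon_N/a_N\in[0,1]$. Substituting (EC.7)–(EC.9), we obtain
$$
u\le\Xi_N+\frac{Ld}2\,\theta\log u
$$
for a nonnegative $\Xi_N=O_P(1)$. This implies $u=O_P(1)$.

If $\theta<1/2$, then $u\ge r_N/a_N>1/2$. If $\theta\ge1/2$ and $u<1$, the displayed inequality gives $\log(1/u)\le4\Xi_N/(Ld)$. Hence $1/u=O_P(1)$ as well, and $V_t+r_N\asymp_Pa_N$.

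*Step 6: Closing the induction.* The pair $(x_I,z_J)$ couples $\nu_t^N$ and $\pi_t^N$ at cost $V_t$. With (EC.6), this gives $W_2^2(\pi_t^N,\pi_t)=O_P(a_N)$. Joint convexity of relative entropy and Assumption 2 yield
$$
\mathrm{KL}(\bar\eta_{t+1}\|\eta_{t+1})\le K\,W_2^2(\pi_t^N,\pi_t)=O_P(a_N).
$$
By Jensen's inequality, $\pi_t^N(|x|^{3d+3})\le\nu_t^N(|x|^{3d+3})$. Assumption 1 then gives the moment bound in (EC.5) at time $t+1$.

Finally, (EC.6) verifies the hypothesis of Theorem 1. For $d\ge3$ we therefore have $V_t\ge cr_N$ with probability tending to one, so $V_t\asymp_PV_t+r_N\asymp_Pa_N$. ∎

### EC.2.3. Proof of Theorem 3

*Part (a).* For bounded measurable $f$, let $\xi_t(f)=\sqrt N(\eta_t^N(f)-\bar\eta_t(f))$. By conditional independence, $\xi_t(f)=O_P(1)$. Write $D_t(\varphi)=\pi_t^N(\varphi)-\pi_t(\varphi)$.

For $\varphi\in\mathcal C_t$, the function $f_t$ is bounded and $\eta_t(f_t)=0$. Lemma 1(a) and Theorem 2 give
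$$
D_t(\varphi)=\frac{\eta_t^N(f_t)}{\eta_t^N(\bar g_t)}+O_P(a_N).
$$
For $t\ge1$, Assumption 2 gives $M_tf_t\in\mathcal C_{t-1}$, and $\pi_{t-1}(M_tf_t)=\eta_t(f_t)=0$. Therefore
$$
\eta_t^N(f_t)=N^{-1/2}\xi_t(f_t)+D_{t-1}(M_tf_t),
$$
where the last term is absent at $t=0$. Since $\eta_t^N(\bar g_t)\to1$ in probability, induction on $t$ yields
$$
D_t(\varphi)=N^{-1/2}\sum_{s=0}^t\xi_s(f_s)+o_P(N^{-1/2})+O_P(a_N). \tag{EC.10}
$$
As $a_N\le\delta_N$, this is $O_P(\delta_N)$. In the same way,
$$
\eta_s^N(\bar g_s)-1=N^{-1/2}\xi_s(\bar g_s)+D_{s-1}(M_s\bar g_s)=O_P(\delta_N).
$$
The likelihood bound follows from $Z_t^N/Z_t=\prod_{s\le t}\eta_s^N(\bar g_s)$.

*Part (b).* Here $a_N=o(N^{-1/2})$. Given the past, $\xi_s(f_s)$ is a normalized sum of independent, centered, uniformly bounded terms. Its conditional variance is $\eta_0(f_0^2)$ for $s=0$, and $\pi_{s-1}^N(M_s(f_s^2)-(M_sf_s)^2)$ for $s\ge1$. The integrand is bounded and continuous, so this variance converges in probability to the corresponding term $v_s$ of $\sigma_t^2(\varphi)$.

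By Taylor expansion, the conditional characteristic function of $\xi_s(f_s)$ at $u$ converges in probability to $e^{-u^2v_s/2}$. It is bounded, so it also converges in $L^1$. Conditioning successively for $s=t,t-1,\dots,0$ shows that $\sum_s\xi_s(f_s)$ converges in law to $\mathcal N(0,\sigma_t^2(\varphi))$. Now apply (EC.10).

*Part (c).* Lemma 1(a) gives
$$
\sqrt N\,D_0(q)=Y_N-\sqrt N\,V_0,\qquad Y_N=\sqrt N\big(\nu_0^N(q)-\pi_0(q)\big).
$$
By the classical central limit theorem, $Y_N$ converges to a centered normal law. This law is nondegenerate because $q$ is not almost surely constant. Choose $c'>0$ with $\lim\mathbb P(Y_N\le-c')\ge0.45$.

We next note that $V_0+N^{-1/2}\asymp_P\delta_N$. For $d\ge3$ this follows from the last assertion of Theorem 2. For $d\le2$ it follows from the first assertion, because $r_N\le N^{-1/2}$. Hence, for some $c>0$ and all large $N$, the event $V_0+c'N^{-1/2}\ge c\delta_N$ has probability at least $0.9$. Intersecting it with $\{Y_N\le-c'\}$ proves the first claim.

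Suppose $\sqrt ND_0(q)$ has a centered normal limit. Since $V_0\ge0$, that limit is stochastically dominated by the limit of $Y_N$. The two limits have the same mean, so they coincide. Consequently,
$$
\mathbb E\big[\arctan Y_N-\arctan(Y_N-\sqrt NV_0)\big]\to0 .
$$
The integrand is nonnegative and $Y_N$ is tight, so $\sqrt NV_0\to0$ in probability. Theorem 1 then forces $d\le3$, and Theorem 2 forces $\varepsilon_N\sqrt N\to0$. ∎

## EC.3. Proofs in Section 5

### EC.3.1. Proof of Proposition 2

The model belongs to the first class in Section 4.1, so Theorem 2 applies. Constants in this proof do not depend on $R\ge1$, which is fixed before $N\to\infty$.

*Step 1: The effect of inflation.* The covariances of $\nu_0^N$ and $\pi_0^N$ differ by a positive semidefinite matrix with trace $V_0$. Hence $\mathrm{Cov}(\pi_0^N)=I+O_P(N^{-2/d})$.

It suffices to consider matrices $A$ with $\|A\,\mathrm{Cov}(\pi_0^N)A-I\|\le N^{-2/d}$. For some $C_1$ and all large $N$, with probability at least $0.9$, every such $A$ satisfies $\|A-I\|\le C_1N^{-2/d}$.

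The gradient of $\varphi$ is $2$-Lipschitz and vanishes on $\{|x|\le R\}$. Also, $\bar z\to0$ and $W_2(\pi_0^N,\pi_0)\to0$ in probability. On the preceding event, uniformly over these $A$,
$$
|\pi^{N,A}(\varphi)-\pi_0^N(\varphi)|\le C_1N^{-2/d}\big(\pi_0(|x|\,|\nabla\varphi|)+o_P(1)\big)\le\big(CR^de^{-R^2/2}+o_P(1)\big)N^{-2/d}. \tag{EC.11}
$$

*Step 2: Particles in the tail must move.* Let $S=\{R+2<|x|<R+3\}$ and $p=\pi_0(S)\ge ce^{-(R+3)^2/2}$. Take $R$ so large that $\bar g_0\le1/8$ on $S$. With probability tending to one, every particle in $S$ then has $w_i\le1/(4N)$.

The density of $\eta_0$ is at most $e^{-R^2/4}$ on $\{|x|\ge R\}$. Set
$$
r=\Big(\frac{e^{R^2/4}}{100\,v_dN}\Big)^{1/d},
$$
which is less than one for large $N$. Given $x_i\in S$, the probability that $\rho_i\le r$ is at most $1/100$. By Markov's inequality, the particles in $S$ with $\rho_i\le r$ have total weight at most $p/5$, with probability at least $0.9-o(1)$.

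Each $z_j$ lies within $r/2$ of at most one particle with $\rho_i>r$. By weak convergence, at most $(p+o_P(1))N$ of the $z_j$ lie within $r/2$ of $S$. Since $p_{ij}\le w_i$, the pairs $(i,j)$ with $x_i\in S$, $\rho_i>r$, and $|x_i-z_j|\le r/2$ carry mass at most $p/4+o_P(1)$.

Finally, $\nu_0^N(S)=p+o_P(1)$. Thus, with probability at least $0.9-o(1)$, the pairs with $x_i\in S$ and $|x_i-z_j|>r/2$ carry mass at least $p/2$.

*Step 3: Comparison.* The function $\varphi$ is convex, and $\nabla^2\varphi\succeq\frac2{R+1}I$ on $\{|x|\ge R+1\}$. Every term in (EC.1) is therefore nonnegative. For each pair found in Step 2, the part of the segment from $z_j$ to $x_i$ within $r/2$ of $x_i$ contributes at least $r^2/(4(R+1))$ to the Taylor remainder. Hence
$$
\nu_0^N(\varphi)-\pi_0^N(\varphi)\ge\frac{p\,r^2}{8(R+1)}\ge\frac cR\exp\Big(-\frac{R^2}2-3R+\frac{R^2}{2d}\Big)N^{-2/d}.
$$
For large fixed $R$, the coefficient here is at least three times that in (EC.11). Moreover, $\nu_0^N(\varphi)-\pi_0(\varphi)=O_P(N^{-1/2})=o_P(N^{-2/d})$. The claimed inequality therefore holds with probability at least $0.8-o(1)$. ∎

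### EC.3.2. Proof of Proposition 3

Continue to define $V_t$ as the average of the column variances of $P$. Steps 1–5 in the proof of Theorem 2 are unchanged.

In Step 6, condition on the particles and on $P$. The coupling $(x_I,z_J)$ now has expected cost $2V_t$, and $\pi_t^N(|x|^{3d+3})$ has expectation $\nu_t^N(|x|^{3d+3})$. The conditional Markov inequality closes the induction as before. In particular, $V_t\to0$ and $W_2(\pi_t^N,\pi_t)\to0$ in probability.

For Lipschitz $\varphi$, the difference $\pi_t^N(\varphi)-\nu_t^N(\varphi)$ has conditional mean zero and conditional variance at most $\mathrm{Lip}(\varphi)^2V_t/N$. It is therefore $o_P(N^{-1/2})$. The functions $M_sf_s$ are Lipschitz by Assumption 2, so (EC.10) holds without the term $O_P(a_N)$. The proof of Theorem 3(b) now applies in every dimension. ∎
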